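\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The optimal variance for sensing many weak Pauli signals,\\ and its jump at the hashing bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random Clifford scrambling estimates many weak coherent Pauli signals from $M$ runs with variance $1/(2M)$ each, twice the limit for one signal. Gong, Ye, Mark and Choi asked whether this factor can be removed. We characterize the attainable variances exactly, for any set of Pauli generators and any number of time steps, assuming locally unbiased estimation, ideal operations and no quantum memory between runs. With $K=o(2^N)$ generators on $N$ qubits, a Clifford circuit and one diagonal phase gate reach $(1+o(1))/(4M)$ without ancillas. For all generators of weight at most $\lambda N$ and $N\to\infty$, the best ancilla-free worst-case variance jumps from $1/(4M)$ to $1/(2M)$ at the quantum hashing bound $\lambda\approx0.1893$, beyond which scrambling is optimal for this figure of merit. We also find the limiting mean variance on both sides and the shift of the threshold with ancillas. The lower bound rests on a strong converse: beyond the hashing bound, no state can distinguish a random error of weight $j$ from one of weight $j-1$.
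\end{abstract}

\maketitle

A quantum sensor is often exposed to many signals at once, such as the components of a field, the couplings between its qubits, and their changes in time~\cite{Degen}. Ideally, each signal would be estimated as precisely as if it were the only unknown. The obstacle is that the best measurements for different signals can be incompatible.

For a fixed family of pure states, this obstacle is well understood. The condition for its absence is known~\cite{Matsumoto,Ragy}, as are tight tradeoffs in its presence~\cite{GillMassar,WangChenYuan} and the role of antiunitary symmetry in removing it~\cite{Miyazaki}. Randomized measurements are optimal within a constant factor~\cite{ZhouChen}. For a completely unknown unitary, entanglement with a full set of ancillas improves the constant~\cite{Fujiwara,Ballester}. These results do not determine the best constant for a prescribed set of signals, when the probe and controls may be optimized but the number of qubits is limited.

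Gong, Ye, Mark and Choi~\cite{Gong} recently brought this question into focus. Their scrambling protocol estimates exponentially many time-dependent Pauli signals, each with variance about $1/(2M)$ after $M$ runs. The single-signal limit is $1/(4M)$. For $K$ generators and $T$ time steps on $N$ qubits, with $KT<2^N$ and no ancillas, they asked whether the constant can be lowered from $1/2$ to $1/4$.

In this work, we determine how far it can be lowered. We give an exact variational description of the attainable variances, and an explicit protocol whose constant tends to $1/4$ whenever $K=o(2^N)$. Our main result is a matching lower bound for signals of bounded weight. Once their number grows at a larger exponential rate than the Hilbert-space dimension, the worst-case constant $1/2$ is asymptotically optimal, even with arbitrary probes, fast control and adaptive measurements.

The setting is as follows. There are $N$ sensors and $k\ge0$ ancillas, with total dimension $D=2^{N+k}$. A known set $\mathcal S$ labels $K$ distinct nonidentity Pauli strings $P_a$ on the sensors. Step $t=1,\dots,T$ of a run applies $\exp[-i\sum_a\theta_a(t)P_a]$. Operations and readout are ideal, and only classical information passes between runs. As in Ref.~\cite{Gong}, we work to leading order in the signals: estimators are locally unbiased at $\theta=0$, and their cost there is
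\begin{equation}
\beta_{a,t}=M\Var\hat\theta_a(t).
\end{equation}
Let $\bar\beta$ and $\beta_{\max}$ be the infima over protocols of the mean and the maximum of $\beta_{a,t}$. Formal statements and all proofs are in the Supplemental Material (SM) below.

\textit{Two quadratures ---}
One qubit shows where the factor of two comes from. Weak $X$ and $Y$ signals take $\ket0$ to $\ket0+(\theta_Y-i\theta_X)\ket1$. They occupy conjugate quadratures of one amplitude, so their Fisher informations obey $F_X+F_Y\le4$, although either alone can equal $4$.

For a general probe $\psi$, put $v_a=(P_a-\braket{\psi|P_a|\psi})\psi$. The matrix $v_av_a^T$, formed with a transpose, changes sign when $v_a$ is multiplied by $i$. Cancellation among these matrices therefore detects signals that compete for an amplitude. For weights $u_a\ge0$, define
\begin{equation}\label{eq:J}
J(u)=2\max_{\psi}\Big[\sum_au_a\|v_a\|^2+\Big\|\sum_au_av_av_a^T\Big\|_1\Big].
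\end{equation}
We prove that costs $\beta_{a,t}\le b_a$ can be attained for all $a,t$ if and only if $\sum_au_a/b_a\le J(u)$ for all $u$ (Theorem~\ref{thm:region}). In particular, the optimal constants do not depend on $T$. Random Pauli pulses separate the time steps at no cost, as Walsh sequences do for one spin~\cite{Cooper}.

\textit{Phase-matched scrambling ---}
Prepare $C\ket0$ with a random Clifford $C$, accumulate the signals between random Pauli pulses, and apply $C^\dagger$. To first order, each generator now contributes a real or imaginary amplitude to one bitstring, its syndrome. The $x$-basis readout of Ref.~\cite{Gong} sees only the imaginary amplitudes, so it misses each signal about half of the time.

Which amplitudes are real can be computed in advance. We therefore insert a diagonal gate with entries in $\{1,i\}$ that rotates each occupied syndrome into the visible quadrature. A signal can then be lost only if its syndrome is zero or is shared with an anticommuting generator. If $\Delta_a$ generators anticommute with $P_a$, the cost is (Theorem~\ref{thm:protocol})
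\begin{equation}\label{eq:upper}
\beta_{a,t}\le\frac14\Big(1+\frac1D\Big)\Big(1+\frac{\Delta_a}{D}\Big).
\end{equation}
This tends to $1/4$ when $K=o(D)$. Throughout the regime $k=0$, $KT<2^N$, it is below $(1+1/T)/4$. For the $58$ generators on $12$ qubits simulated in Ref.~\cite{Gong}, it is below $0.254$. The price is a diagonal gate that depends on $\mathcal S$, built from $O(K(N+k)^2)$ elementary gates, and a fresh random circuit in each run.

\textit{Threshold at the hashing bound ---}
Let $\mathcal S_w$ contain all strings of weight $1$ to $w$, and let $w/N\to\lambda\in(0,3/4]$ and $k/N\to\kappa$. Then $K=2^{Nh(\lambda)+o(N)}$, where
\begin{equation}
h(\lambda)=-\lambda\log_2(\lambda/3)-(1-\lambda)\log_2(1-\lambda).
\end{equation}
Our main result (Theorem~\ref{thm:threshold}) is that
\begin{equation}\label{eq:main}
(\bar\beta,\beta_{\max})\to
\begin{cases}
(\tfrac14,\tfrac14),&h(\lambda)<1+\kappa,\\[2pt]
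(\beta_\star(\lambda),\tfrac12),&h(\lambda)>1+\kappa,
\end{cases}
\end{equation}
with
\begin{equation}\label{eq:star}
\beta_\star(\lambda)=\frac14+\frac{\sqrt{3\lambda(1-\lambda)}}{2(3-2\lambda)}.
\end{equation}
Without ancillas, the threshold is the hashing bound $\lambda_*\approx0.1893$ of the depolarizing channel~\cite{BDSW}. The mean cost jumps there from $1/4$ to about $0.379$, and then rises to $1/2$ at $\lambda=3/4$. In this range, GHZ probes with two phase gates, mixed with a vanishing fraction of scrambling runs, attain Eq.~\eqref{eq:star}.

Counting dimensions cannot prove the lower bound. For even $N$, all strings of odd weight, about $4^N/2$ of them, can be sensed together at cost exactly $1/4$. The obstruction is a competition between even and odd weights, which behave oppositely under time reversal. To serve both, a sensor would have to distinguish errors of adjacent weights.

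We show that this is impossible beyond the threshold. Let $\Phi_j$ apply a uniformly random Pauli error of weight $j$, where $j/N\to\lambda$ and $h(\lambda)>1+\kappa$. Then every operator $X$ on the sensors and ancillas satisfies (Theorem~\ref{thm:shell})
\begin{equation}\label{eq:shellmain}
\|\Phi_j(X)-\Phi_{j-1}(X)\|_1\le O(N^{-1/2})\|X\|_1.
\end{equation}
This differs from a converse for error correction, such as the recent one for stabilizer codes~\cite{Tomamichel}. Degenerate codes can correct errors beyond the hashing bound~\cite{DSS}. By Eq.~\eqref{eq:shellmain}, no code can count them exactly there.

The proof attaches a phase to each error and studies the resulting one-qubit map in a Schatten norm of index just above $1$. Either the four terms of the map partly cancel, or their phases align. Alignment forces the terms to be nearly orthogonal, and mixing them then produces almost the full entropy $h(\lambda)$. The resulting contraction holds with any reference system, so it can be applied qubit by qubit. The use of Schatten norms to prove entropy bounds and strong converses follows Refs.~\cite{DJKR,KW}.

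\textit{Exact attainment and stabilizer protocols ---}
Without ancillas, the cost for $\mathcal S_w$ is exactly $1/4$ if and only if some pure $N$-qubit state has maximally mixed marginals on all sets of at most $2w-1$ qubits (Theorem~\ref{thm:exact}). Related error-correction conditions appear in the sensing of rotations~\cite{OGV}. Thus all one- and two-body signals can be sensed exactly at the single-signal limit on six qubits, or on eight or more, but not on seven.

Non-Clifford resources are necessary for the improvement. Stabilizer protocols obey the second line of Eq.~\eqref{eq:main} as a lower bound for every $\lambda>0$, however many ancillas they have (Theorem~\ref{thm:stab}). This complements recent limits on random Clifford measurements~\cite{LiLiu} and on product-Pauli settings~\cite{Pan}.

\textit{Discussion ---}
The worst-case constant of Ref.~\cite{Gong} can be halved below the hashing bound and is optimal above it. The SM gives two extensions. Without ancillas, $1/2$ is also optimal for most sets of $K\gg N2^N$ generators. Moreover, jointly measuring $2^{o(N)}$ separately evolved runs does not move the threshold; see Ref.~\cite{Aziz} for the role of collective measurement size at fixed dimension.

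Our results concern the weak-signal variance of coherent signals with ideal readout. They leave open the width of the transition, the constant for generic sets with $K$ comparable to $D$, and the effect of incoherent signals.

\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Attainable variances}\label{sec:region}

A protocol consists of $M$ runs, each chosen using the outcomes of earlier runs. A run prepares a state of the $D$-dimensional register, passes once through the $T$ steps, and ends with a POVM. Each step is a unit time of evolution under $\sum_a\theta_a(t)P_a$. The protocol may add control Hamiltonians, and may apply finitely many instantaneous operations on the register at any time, including measurements with feed-forward. Outcome sets are finite. Local unbiasedness means that $\E_\theta\hat\theta=\theta+o(\|\theta\|)$ as $\theta\to0$.

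We write $\|\cdot\|_q$ for Schatten and $\ell_q$ norms, and $|P|$ for the weight of a string, with $|a|=|P_a|$. We put $\chi(P,Q)=1$ for commuting strings and $\chi(P,Q)=-1$ otherwise.

This section establishes three properties:
\begin{enumerate}
\item For one probe, the largest weighted Fisher information is given by a trace norm (Lemma~\ref{lem:probe}).
\item Random Pauli pulses make the Fisher matrix diagonal across signals and time steps (Lemma~\ref{lem:twirl}).
\item These two facts determine the attainable variances (Theorem~\ref{thm:region}).
\end{enumerate}

A \emph{setting} is a unit vector $\psi$ together with an orthonormal basis $\{\phi_z\}$ such that $\braket{\phi_z|\psi}=D^{-1/2}$ for all $z$. The first lemma is a weighted form of the pure-state tradeoffs of Refs.~\cite{Matsumoto,WangChenYuan}.

\begin{lemma}\label{lem:probe}
Fix $\psi$ and $u\ge0$. Let $F_a$ be the Fisher information at $\theta=0$ of a POVM applied to $e^{-i\theta P_a}\psi$. Then
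\begin{equation}\label{eq:probe}
\sum_au_aF_a\le2\sum_au_a\|v_a\|^2+2\Big\|\sum_au_av_av_a^T\Big\|_1,
\end{equation}
and some setting with probe $\psi$ gives equality. The inequality also holds with $P_a\psi$ in place of $v_a$.
\end{lemma}

\begin{proof}
Refinement cannot decrease Fisher information, so take rank-one effects $\phi_z\phi_z^\dagger$ with $\braket{\phi_z|\psi}\ge0$. The derivative of the probability of $z$ is $2\braket{\phi_z|\psi}\im\braket{\phi_z|v_a}$. Hence
\[
F_a\le4\sum_z\big(\im\braket{\phi_z|v_a}\big)^2=2\|v_a\|^2-2\re\,(v_a^T\Theta v_a),
\qquad \Theta=\sum_z\bar\phi_z\phi_z^\dagger,
\]
with equality if no overlap $\braket{\phi_z|\psi}$ vanishes. Cauchy--Schwarz gives $|x^T\Theta y|\le\|x\|\|y\|$, so $\|\Theta\|_\infty\le1$. This proves Eq.~\eqref{eq:probe}. Replacing $v_a$ by $P_a\psi$ leaves the imaginary parts unchanged, so the same argument proves the last assertion.

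The matrix $\Sigma=\sum_au_av_av_a^T$ is a symmetric tensor on $\psi^\perp$. By the Takagi factorization, $\Sigma=-\sum_{j=1}^{D-1}\mu_je_je_j^T$, with $\mu_j\ge0$ and $\{e_j\}$ an orthonormal basis of $\psi^\perp$. Put $e_0=\psi$ and $\phi_z=D^{-1/2}\sum_j(-1)^{z\cdot j}e_j$, reading the indices as bitstrings. This is a setting, and $-\Tr(\Theta\Sigma)=\sum_j\mu_j=\|\Sigma\|_1$.
\end{proof}

\begin{lemma}\label{lem:twirl}
Fix a distribution over settings whose average Fisher informations $F_a$ are positive. For all $T$ and $M$, there is a protocol with $\beta_{a,t}=1/F_a$.
\end{lemma}

\begin{proof}
In each run, draw a setting and independent uniform Pauli strings $R_1,\dots,R_T$ on the sensors. Apply $R_t$ before and after step $t$, which multiplies $\theta_a(t)$ by $\chi(P_a,R_t)$. The score at $\theta=0$ is
\begin{equation}\label{eq:score}
L_{a,t}=2\chi(P_a,R_t)\,\im\frac{\braket{\phi_z|P_a|\psi}}{\braket{\phi_z|\psi}}.
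\end{equation}
At $\theta=0$, the pulses are independent of the setting and of $z$. The signs $\chi(P_a,R_t)$ are distinct characters of $(R_1,\dots,R_T)$, so $\E L_{a,t}L_{b,t'}=F_a\delta_{ab}\delta_{tt'}$. The average of $L_{a,t}/F_a$ over the runs is therefore locally unbiased, with variance $1/(MF_a)$.
\end{proof}

\begin{theorem}\label{thm:region}
Every protocol with locally unbiased estimators satisfies
\begin{equation}\label{eq:region}
\sum_a\frac{u_a}{\beta_{a,t}}\le J(u)\qquad\text{for all $t$ and all }u\ge0.
\end{equation}
Conversely, suppose that $b_a>0$ and $\sum_au_a/b_a\le J(u)$ for all $u\ge0$. Then, for all $T$ and $M$, some protocol has $\beta_{a,t}\le b_a$ for all $a,t$.
\end{theorem}

\begin{proof}
By the scalar Cram\'er--Rao inequality, $M/\beta_{a,t}$ is at most the Fisher information of the whole record about $\theta_a(t)$. By the chain rule, this is the sum of the expected conditional informations of the runs. It suffices to prove $\sum_au_aF_{a,t}\le J(u)$ for one run.

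Let $p(y)$ be the outcome distribution of the run at $\theta=0$. Let $\dot p_{a,x}(y)$ be its derivative under an instantaneous kick $e^{-i\theta P_a}$ at time $x\in[0,1]$ within step $t$. Duhamel's formula gives $\partial_{\theta_a(t)}p=\int_0^1\dot p_{a,x}\,dx$, so Jensen's inequality gives
\[
F_{a,t}\le\int_0^1\sum_{y:\,p(y)>0}\frac{\dot p_{a,x}(y)^2}{p(y)}\,dx .
\]
Fix $x$. Reveal a pure-state label of the input and the Kraus indices of all operations before $x$, which can only increase the information. The law of this record does not depend on the kick. Given the record, the state at $x$ is pure and the rest of the run is a POVM. Lemma~\ref{lem:probe} now bounds the weighted integrand by $J(u)$.

For the converse, the vectors $(F_a)_a$ of all settings form a compact set. Let $\mathcal C$ consist of the vectors that lie coordinatewise below some point of its convex hull. This set is closed and convex. Its support function is $J(u)$ for $u\ge0$, by Lemma~\ref{lem:probe}, and is infinite otherwise. The hypothesis therefore implies $(1/b_a)_a\in\mathcal C$, and Lemma~\ref{lem:twirl} supplies the protocol.
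\end{proof}

Since $J(u)\le4\sum_au_a$, we always have $\beta_{a,t}\ge1/4$. To go further, put $\Upsilon=Y^{\otimes N}$, so that $P_a^T=(-1)^{|a|}\Upsilon P_a\Upsilon$. Apply the last assertion of Lemma~\ref{lem:probe} to a setting that attains $J(u)$, and take $X=\psi\psi^T\Upsilon$. This yields
\begin{equation}\label{eq:signed}
\sum_a\frac{u_a}{\beta_{a,t}}\le2\sum_au_a+2\max_{\|X\|_1=1}\Big\|\sum_a(-1)^{|a|}u_aP_aXP_a\Big\|_1,
\end{equation}
where $X$ acts on the $D$-dimensional register.

As an example, let $N$ be even, let all generators have odd weight, and let $\psi$ be a product of singlets. Then $v_a=P_a\psi$ and $\psi\psi^T\Upsilon=\pm\psi\psi^\dagger$. No cancellation occurs in Eq.~\eqref{eq:J}, so $J(u)=4\sum_au_a$ and all costs can equal $1/4$.

\section{Phase-matched Clifford protocol}\label{sec:protocol}

Let $C$ be a Clifford unitary on the register, and let $G=\sum_yg_y\ket y\!\bra y$ with $g_y\in\{1,i\}$ and $g_0=1$. Prepare $\psi=C\ket0$ and use the pulses of Lemma~\ref{lem:twirl}. Finally, apply $C^\dagger$ and then $G$, and measure in the $x$ basis. This is a setting.

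Write $C^\dagger P_aC\ket0=\eta_a\ket{y_a}$, with $\eta_a\in\{\pm1,\pm i\}$, and call $y_a$ the syndrome of $a$. The ratio in Eq.~\eqref{eq:score} is $g_{y_a}\eta_a(-1)^{z\cdot y_a}$. Call $a$ \emph{visible} if $g_{y_a}\eta_a$ is imaginary. The protocol has the following properties:
\begin{enumerate}
\item If a random choice of $(C,G)$ makes $a$ visible with probability $\pi_a$, then $F_a=4\pi_a$ and $\beta_{a,t}=1/(4\pi_a)$.
\item For each nonzero occupied syndrome, we may pick one signal $b$ as its representative and choose $g_{y_b}$ to make $b$ visible. Another signal $a$ with that syndrome is then visible exactly when it commutes with $b$. Indeed, $\bar\eta_a\eta_b=\braket{\psi|P_aP_b|\psi}$ is real in that case and imaginary otherwise.
\item With $G=1$ and uniform $C$, a signal is visible when $C^\dagger P_aC$ has an odd number of $Y$ factors. This holds for $D(D-1)/2$ of the $D^2-1$ nonidentity strings. Hence $\beta_{a,t}=(1+1/D)/2$, which recovers the constant of Ref.~\cite{Gong}.
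\end{enumerate}

\begin{theorem}\label{thm:protocol}
Choose $C$ uniformly, and choose each representative uniformly among the signals with its syndrome. Then Eq.~\eqref{eq:upper} holds for all $a$ and $t$.
\end{theorem}

\begin{proof}
A nonidentity string has syndrome zero with probability $(D-1)/(D^2-1)=1/(D+1)$. Applying this to $P_aP_b$ gives $\Pr(y_a=y_b)=1/(D+1)$ for $a\ne b$. Let $n_a$ count the signals that share the syndrome of $a$ and anticommute with it. Then $\E[n_a\mid y_a\ne0]\le\Delta_a/D$. If $y_a\ne0$, the representative commutes with $a$ with probability at least $1/(1+n_a)$. Jensen's inequality gives
\[
\pi_a\ge\frac{D}{D+1}\cdot\frac{1}{1+\Delta_a/D}.\qedhere
\]
\end{proof}

If $KT\le D-1$, then $(1+1/D)(1+\Delta_a/D)<1+K(D+1)/D^2<1+1/T$, as stated in the main text. The gate $G$ is a product of at most $K$ multiply controlled phases. Each needs $O((N+k)^2)$ elementary gates and no further qubits~\cite{Barenco}.

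The estimator is also controlled away from $\theta=0$. Its value in one run is $\pm2\beta_{a,t}$ if $a$ is visible and zero otherwise, so its variance is at most $\beta_{a,t}/M$ at every $\theta$. Along the ray $x\theta$, the first two derivatives of the evolution operator have norms at most $\|\theta\|_1$ and $\|\theta\|_1^2$. Taylor's theorem then bounds the bias by $4\beta_{a,t}\|\theta\|_1^2$.

\section{Errors cannot be counted beyond the hashing bound}\label{sec:converse}

Let $\sigma_0,\dots,\sigma_3$ be the one-qubit Pauli matrices, and define
\[
\Lambda_\varphi(X)=(1-p)X+e^{i\varphi}\,\frac p3\sum_{e=1}^3\sigma_eX\sigma_e .
\]
We prove two properties:
\begin{enumerate}
\item This map contracts a suitable Schatten norm at nearly the full entropy rate $h(p)$ (Lemma~\ref{lem:contract}).
\item Fourier inversion in $\varphi$ turns the contraction into Eq.~\eqref{eq:shellmain} (Theorem~\ref{thm:shell}).
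\end{enumerate}

We use two published facts. The first is the Barnum--Knill bound~\cite{BK}. For any finite list of states $\rho_e$, there is a measurement whose outcome probabilities $W(y|e)$ satisfy
\begin{equation}\label{eq:BK}
\sum_e\big[1-W(e|e)\big]\le\sum_{e\ne f}\|\sqrt{\rho_e}\sqrt{\rho_f}\|_1 .
\end{equation}
The second is data processing~\cite{Petz}. If $0<s<1$ and a measurement has outcome laws $(\rho_y)$ and $(\tau_y)$ on states $\rho$ and $\tau$, then
\begin{equation}\label{eq:DP}
\Tr\rho^{1-s}\tau^s\le\sum_y\rho_y^{1-s}\tau_y^s .
\end{equation}

\begin{lemma}\label{lem:contract}
For every $\epsilon\in(0,1/2)$ there is $c\in(0,1/8]$ with the following property. Let $p\in[\epsilon,1-\epsilon]$ and $\varphi\in\mathbb R$, and put $s=c|1-e^{i\varphi}|^2$ and $q=1/(1-s)$. Every operator $X$ on the qubit and any finite-dimensional reference system satisfies
\[
\|\Lambda_\varphi(X)\|_q\le2^{-s[h(p)-\epsilon]}\|X\|_q .
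\]
\end{lemma}

\begin{proof}
The case $s=0$ is the triangle inequality, so assume $0<s\le1/2$ and $X\neq0$. Put $(p_0,\omega_0)=(1-p,1)$ and $(p_e,\omega_e)=(p/3,e^{i\varphi})$ for $e=1,2,3$. All $p_e$ are at least $\epsilon/3$, and their Shannon entropy is $h(p)$. Define the Hermitian matrices
\[
A_e=\begin{pmatrix}0&\omega_e\sigma_eX\sigma_e\\ \bar\omega_e\sigma_eX^\dagger\sigma_e&0\end{pmatrix},
\]
and scale $X$ so that $\|A_e\|_q=1$ for all $e$. The ratio to be bounded is
\[
\nu=\frac{\|\Lambda_\varphi(X)\|_q}{\|X\|_q}=\Big\|\sum_ep_eA_e\Big\|_q .
\]
If $\nu\le4^{-s}$, we are done because $h(p)\le2$. We may therefore assume $\nu\ge1-2s$.

By duality, there is a Hermitian $B$ with $\Tr|B|^{1/s}=1$ and $\nu=\sum_ep_e\Tr(BA_e)$. Each trace is at most $1$, so
\begin{equation}\label{eq:near}
\Tr(BA_e)\ge1-6s/\epsilon\qquad\text{for all }e.
\end{equation}
Introduce the states $\rho_e=|A_e|^q$ and $\tau=|B|^{1/s}$. With the convention $\sgn0=1$, the operator $S=\sgn B$ is unitary.

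\emph{Step 1: the signs of all $A_e$ nearly agree with $S$.}
Put $\xi_e=|A_e|^{q/2}$ and $\zeta_e=\sgn(A_e)|A_e|^{q/2}$. Both have Hilbert--Schmidt norm $1$. Fix $e$, let $a_i$ and $b_l$ be the eigenvalues of $A_e$ and $B$, and let $m_{il}$ be the squared overlaps of their eigenvectors. The matrix $m$ is doubly stochastic. Let
\[
d_e=\sum_{\sgn a_i\ne\sgn b_l}|a_i|^qm_{il}.
\]
Drop the terms of opposite sign from $\Tr(BA_e)=\sum_{i,l}a_ib_lm_{il}$. To the others, apply Young's inequality $|a||b|\le(1-s)|a|^q+s|b|^{1/s}$. This gives $\Tr(BA_e)\le1-(1-s)d_e$. Together with Eq.~\eqref{eq:near},
\begin{equation}\label{eq:align}
\|S\xi_e-\zeta_e\|_2^2=4d_e\le48s/\epsilon=:\delta^2 .
\end{equation}

\emph{Step 2: the states $\rho_e$ are nearly orthogonal.}
Let $X=U\Gamma V^\dagger$ be a singular value decomposition, and put $Z=U\Gamma^{q/2}V^\dagger$. Then
\[
\xi_e=\begin{pmatrix}\sigma_e|Z^\dagger|\sigma_e&0\\0&\sigma_e|Z|\sigma_e\end{pmatrix},
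\qquad
\zeta_e=\begin{pmatrix}0&\omega_e\sigma_eZ\sigma_e\\ \bar\omega_e\sigma_eZ^\dagger\sigma_e&0\end{pmatrix}.
\]
Let $\Pi$ project onto the second block. If $\sigma_e\sigma_f\propto\sigma_n$ with $n\ne0$, the Hilbert--Schmidt inner products are
\[
\langle\xi_e\Pi,\xi_f\Pi\rangle=\alpha_n:=\Tr(|Z|\sigma_n|Z|\sigma_n),
\qquad
\langle\zeta_e\Pi,\zeta_f\Pi\rangle=\bar\omega_e\omega_f\gamma_n,
\quad \gamma_n:=\Tr(Z^\dagger\sigma_nZ\sigma_n).
\]
Left multiplication by $S$ preserves inner products, and right multiplication by $\Pi$ is a contraction. Equation~\eqref{eq:align} therefore implies $|\alpha_n-\bar\omega_e\omega_f\gamma_n|\le2\delta$.

We use this twice for the same $n$. The pair $(0,n)$ has $\bar\omega_e\omega_f=e^{i\varphi}$. The pair formed by the other two nonzero indices has $\bar\omega_e\omega_f=1$. Thus
\[
|1-e^{i\varphi}|\,|\alpha_n|\le|\alpha_n-e^{i\varphi}\gamma_n|+|\gamma_n-\alpha_n|\le4\delta .
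\]
The first block obeys the same bound, with $Z$ replaced by $Z^\dagger$ and $\varphi$ by $-\varphi$. Adding the two blocks gives
\begin{equation}\label{eq:affinity}
\Tr\sqrt{\rho_e}\sqrt{\rho_f}\le\frac{8\delta}{|1-e^{i\varphi}|}=8\sqrt{48c/\epsilon}=:\alpha
\qquad(e\ne f).
\end{equation}
Write $\sqrt{\rho_e}\sqrt{\rho_f}=\rho_e^{1/4}(\rho_e^{1/4}\rho_f^{1/4})\rho_f^{1/4}$. H\"older's inequality with exponents $4,2,4$ bounds its trace norm by $\sqrt\alpha$. By Eq.~\eqref{eq:BK}, some four-outcome measurement has $W(e|e)\ge1-12\sqrt\alpha$ for all $e$.

\emph{Step 3: reduction to four outcomes.}
In the notation of Step 1, $\Tr(BA_e)\le\sum_{i,l}|a_i||b_l|m_{il}=\Tr\rho_e^{1-s}\tau^s$. Apply Eq.~\eqref{eq:DP} with the measurement just found, and then H\"older's inequality:
\[
\nu\le\sum_y\tau_y^s\sum_ep_eW(y|e)^{1-s}\le\Big\|\sum_ep_eW(\cdot|e)^{1-s}\Big\|_q .
\]
For $x\in[0,1]$ and $s\le1/2$, differentiation in $s$ gives $x^{1-s}\le x+s\sqrt x\ln(1/x)$. Put
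\[
\mu_y=\sum_ep_eW(y|e),\qquad
\ell=\max_{y,e}\sqrt{W(y|e)}\,\ln\frac1{W(y|e)} .
\]
We have $\|\mu\|_q=2^{-sH_q(\mu)}\ge1/2$, where $H_q$ is the R\'enyi entropy in bits. Therefore
\[
\nu\le\|\mu\|_q+4s\ell\le2^{-sH_q(\mu)}(1+8s\ell)\le2^{-s[H_q(\mu)-12\ell]} .
\]
As $c\to0$ at fixed $\epsilon$, we have $\alpha\to0$, so $W$ tends to the identity matrix. Hence $\ell\to0$ and $\mu_y-p_y\to0$, while $q\to1$. These limits are uniform in $p$, $\varphi$, $X$ and the reference dimension. The function $(q,\mu)\mapsto H_q(\mu)$ is uniformly continuous for $q\in[1,2]$ and four-point distributions $\mu$. Thus $H_q(\mu)-12\ell\ge h(p)-\epsilon$ once $c$ is small enough in terms of $\epsilon$ alone.
\end{proof}

Let $K_j=3^j\binom Nj$ and $\Phi_j(X)=K_j^{-1}\sum_{|P|=j}PXP$, where $P$ acts on the $N$ sensors.

\begin{theorem}\label{thm:shell}
For every $\epsilon\in(0,1/2)$ there is $C_\epsilon$ with the following property. Let the sensors and a reference system have total dimension $D$. Suppose that $p=j/(N+1)$ lies in $[\epsilon,1-\epsilon]$ and that $h(p)\ge N^{-1}\log_2D+2\epsilon$. Then every operator $X$ satisfies
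\[
\|\Phi_j(X)-\Phi_{j-1}(X)\|_1\le C_\epsilon N^{-1/2}\|X\|_1 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:contract} to each sensor in turn, treating everything else as the reference. Since $\|\cdot\|_q\le\|\cdot\|_1\le D^s\|\cdot\|_q$,
\[
\|\Lambda_\varphi^{\otimes N}(X)\|_1\le D^s\,2^{-sN[h(p)-\epsilon]}\|X\|_q\le2^{-\epsilon cN|1-e^{i\varphi}|^2}\|X\|_1 .
\]
Expand $\Lambda_\varphi^{\otimes N}=\sum_l\mathsf b_le^{il\varphi}\Phi_l$, where $\mathsf b_l=\binom Nlp^l(1-p)^{N-l}$. Our choice of $p$ makes $\mathsf b_j=\mathsf b_{j-1}=\max_l\mathsf b_l$. By Chebyshev's inequality, probability at least $3/4$ lies on at most $3\sqrt N$ integers, so $\mathsf b_j\ge1/(4\sqrt N)$. Fourier inversion gives
\[
\Phi_j-\Phi_{j-1}=\frac1{2\pi\mathsf b_j}\int_{-\pi}^{\pi}e^{-ij\varphi}(1-e^{i\varphi})\,\Lambda_\varphi^{\otimes N}\,d\varphi .
\]
Using $2|\varphi|/\pi\le|1-e^{i\varphi}|\le|\varphi|$, we conclude that for $\|X\|_1=1$,
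\[
\|\Phi_j(X)-\Phi_{j-1}(X)\|_1\le\frac{2\sqrt N}{\pi}\int_{\mathbb R}|\varphi|\,2^{-4\epsilon cN\varphi^2/\pi^2}\,d\varphi=\frac{\pi}{2\epsilon c\ln2}\,N^{-1/2}.\qedhere
\]
\end{proof}

\section{The sensing threshold}\label{sec:threshold}

We now combine the preceding sections, and then extend the lower bound to joint measurements and to random signal sets.

\subsection{Signals of bounded weight}

\begin{theorem}\label{thm:threshold}
Let $\mathcal S=\mathcal S_w$, with $w/N\to\lambda\in(0,1]$ and $k/N\to\kappa\ge0$. Let $T$ depend arbitrarily on $N$, and put $\bar\lambda=\min(\lambda,3/4)$.
\begin{enumerate}
\item If $h(\bar\lambda)<1+\kappa$, then $\bar\beta\to1/4$ and $\beta_{\max}\to1/4$.
\item If $h(\bar\lambda)>1+\kappa$, then $\bar\beta\to\beta_\star(\bar\lambda)$ and $\beta_{\max}\to1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The standard bounds $2^{Nh(j/N)}/(N+1)\le K_j\le2^{Nh(j/N)}$ give $K=2^{Nh(\bar\lambda)+o(N)}$. In case 1, $K/D\to0$, so Theorem~\ref{thm:protocol} proves the claim.

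Consider case 2, and put $f_j=K_j/K$. The function $h$ increases strictly up to $3/4$ and decreases strictly afterwards. Hence there is a window $|j/N-\bar\lambda|\le\delta_N$, with $\delta_N\to0$, that carries all but $o(1)$ of the distribution $f$. Uniformly in this window,
\begin{equation}\label{eq:ratio}
\frac{f_{j-1}}{f_j}=\frac{j}{3(N-j+1)}\to r:=\frac{\bar\lambda}{3(1-\bar\lambda)} .
\end{equation}
In terms of $r$, Eq.~\eqref{eq:star} reads $\beta_\star(\bar\lambda)=(1+\sqrt r)^2/[4(1+r)]$.

\emph{Lower bounds.}
Fix a protocol and a step $t$, and let $\beta^{(j)}$ be the mean of $\beta_{a,t}$ over strings of weight $j$. For $j\le w$ in the window, take $u_a=1/K_{|a|}$ on weights $j$ and $j-1$, and $u_a=0$ elsewhere. The map in Eq.~\eqref{eq:signed} is then $\pm(\Phi_j-\Phi_{j-1})$. Theorem~\ref{thm:shell} applies throughout the window for large $N$, with one fixed $\epsilon$. With Jensen's inequality, it gives
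\begin{equation}\label{eq:pair}
\frac1{\beta^{(j)}}+\frac1{\beta^{(j-1)}}\le4+o(1),
\end{equation}
uniformly in $j$, $t$ and the protocol. Thus $\beta_{\max}\ge1/2-o(1)$. By Cauchy--Schwarz and Eq.~\eqref{eq:ratio},
\[
f_j\beta^{(j)}+f_{j-1}\beta^{(j-1)}\ge\frac{(\sqrt{f_j}+\sqrt{f_{j-1}})^2}{4+o(1)}=(f_j+f_{j-1})\big[\beta_\star(\bar\lambda)-o(1)\big].
\]
Sum over the disjoint pairs with $j\equiv w\pmod2$ that meet the window, enlarging the window by one if necessary. This gives $\bar\beta\ge\beta_\star(\bar\lambda)-o(1)$.

\emph{Upper bounds.}
We use no ancillas. Property 3 of Sec.~\ref{sec:protocol} gives $\beta_{\max}\le(1+2^{-N})/2$. This also settles $\bar\beta$ when $\bar\lambda=3/4$, so assume $\lambda<3/4$.

Call a string \emph{regular} if its number of $X$ and $Y$ factors is strictly between $0$ and $N/2$. For a random string of weight $j$, this number is binomial with parameters $j$ and $2/3$. Since $0<2\lambda/3<1/2$, the fraction of irregular strings in $\mathcal S_w$ is $e^{-\Omega(N)}$.

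Let $C$ prepare the GHZ state. Its stabilizers are either $Z$ strings of even weight or strings with $X$ or $Y$ at every site. Regular strings therefore have nonzero syndromes, and two regular strings with the same syndrome differ by a $Z$ string of even weight. At a site carrying $X$ or $Y$, multiplication by $Z$ preserves the weight and contributes one anticommutation. At any other site, it changes the weight by one and contributes none. The total number of affected sites is even, so the two strings commute exactly when their weights have equal parity.

By Property 2 of Sec.~\ref{sec:protocol}, one gate $G$ makes visible all regular strings whose weight has the parity of $w$. A second gate does so for the opposite parity. By Eq.~\eqref{eq:ratio}, the two classes have limiting fractions $1/(1+r)$ and $r/(1+r)$.

With probability $1/N$, use the random setting of Property 3. Otherwise use the GHZ probe, choosing the two gates with probabilities $1/(1+\sqrt r)$ and $\sqrt r/(1+\sqrt r)$. Irregular strings have cost at most $N$, so they contribute $o(1)$ to the mean. Hence
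\[
\bar\beta\le\frac1{1+r}\cdot\frac{1+\sqrt r}{4}+\frac r{1+r}\cdot\frac{1+\sqrt r}{4\sqrt r}+o(1)=\beta_\star(\lambda)+o(1).\qedhere
\]
\end{proof}

\subsection{Joint measurements}

\begin{proposition}
Allow batches of $L$ runs on separate registers, with product inputs and separate unitary controls, followed by a joint measurement of each batch. Then Eq.~\eqref{eq:signed} holds with $X$ acting in dimension $LD$. In particular, the lower bounds of Theorem~\ref{thm:threshold} remain valid for $L=2^{o(N)}$.
\end{proposition}

\begin{proof}
As in Theorem~\ref{thm:region}, it suffices to treat a simultaneous kick on a pure state $\psi_1\otimes\dots\otimes\psi_L$. Define a linear map by
\[
\mathcal J(y\otimes\ket m)=\psi_1\otimes\dots\otimes(1-\psi_m\psi_m^\dagger)y\otimes\dots\otimes\psi_L ,
\]
with the modified factor in position $m$. The ranges for different $m$ are orthogonal, so $\mathcal J$ is a contraction. For the batch, the role of $v_a$ is played by $\sqrt L\,\mathcal JP_a\Omega$, where $\Omega=L^{-1/2}\sum_m\psi_m\otimes\ket m$. The proof of Eq.~\eqref{eq:probe} applies to these vectors. Removing $\mathcal J$ can only increase its right-hand side. Dividing by $L$ gives the bound for one run with probe $\Omega$, which has dimension $LD$.
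\end{proof}

\subsection{Random signal sets}

The next bound uses the Hilbert--Schmidt argument that Ambainis and Smith~\cite{AS} introduced for approximate encryption.

\begin{proposition}
Let $k=0$, and let $\mathcal S$ be a uniformly random set of $K$ nonidentity strings, with $K/(N2^N)\to\infty$. Then $\bar\beta$ and $\beta_{\max}$ tend to $1/2$ in probability.
\end{proposition}

\begin{proof}
For $u_a=1/K$, the map in Eq.~\eqref{eq:signed} has eigenvalue $K^{-1}\sum_a(-1)^{|a|}\chi(P_a,Q)$ on the string $Q$. The sum of $(-1)^{|P|}\chi(P,Q)$ over all $4^N$ strings $P$ factorizes over sites and equals $\pm2^N$. Each eigenvalue therefore has mean at most $1/(2^N-1)$ in absolute value. By Hoeffding's inequality for sampling without replacement, all eigenvalues lie within $2\sqrt{N/K}$ of their means, except with probability $2\cdot4^Ne^{-2N}$. Since $\|\cdot\|_2\le\|\cdot\|_1\le2^{N/2}\|\cdot\|_2$, the maximum in Eq.~\eqref{eq:signed} is then $o(1)$. Jensen's inequality gives $\bar\beta\ge1/2-o(1)$. Property 3 of Sec.~\ref{sec:protocol} gives the upper bound.
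\end{proof}

\section{Exact attainment and stabilizer protocols}

\subsection{Exact attainment}

A pure state is \emph{$m$-uniform} if every Pauli string of weight between $1$ and $m$ has zero expectation in it. The next theorem applies the compatibility condition of Ref.~\cite{Matsumoto} to $\mathcal S_w$ and extends it to all protocols of Sec.~\ref{sec:region}.

\begin{theorem}\label{thm:exact}
For $\mathcal S=\mathcal S_w$ and $k=0$, we have $\bar\beta=1/4$ if and only if a $(2w-1)$-uniform state of $N$ qubits exists. In that case, all costs can equal $1/4$.
\end{theorem}

\begin{proof}
Suppose $\bar\beta=1/4$. Equation~\eqref{eq:region} and Jensen's inequality give $J(1,\dots,1)=4K$. For a maximizing $\psi$, it follows that $\|v_a\|=1$ for all $a$, so $v_a=P_a\psi$, and that $\|\sum_av_av_a^T\|_1=K$. Some unitary $U$ then has $v_a^TUv_a=1$ for all $a$, which means $Uv_a=\bar v_a$. All inner products $\braket{v_a|v_b}$ are consequently real. Thus $\braket{\psi|P_aP_b|\psi}=0$ whenever $P_a$ and $P_b$ anticommute.

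Every string of weight between $1$ and $2w-1$ is proportional to such a product. To see this, cover its support by two sets of size at most $w$ that share exactly one site, and use the other two Pauli matrices on that site. Hence $\psi$ is $(2w-1)$-uniform.

Conversely, let $\psi$ be $(2w-1)$-uniform, so that $v_a=P_a\psi$. Anticommuting generators overlap, so their product has weight at most $2w-1$ and zero expectation. All $\braket{v_a|v_b}$ are therefore real, and $v_a\mapsto\bar v_a$ extends to a unitary. This gives $\|\sum_au_av_av_a^T\|_1=\sum_au_a$ and $J(u)=4\sum_au_a$. Now apply Theorem~\ref{thm:region}.
\end{proof}

Three-uniform states exist for $N=6$ and $8\le N\le13$~\cite{CRSS}, and hence for all $N\ge8$ by taking tensor products. They do not exist for $N\le5$, by the Schmidt decomposition, or for $N=7$~\cite{HGS}. This proves the claim about two-body signals in the main text.

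Rains's shadow bound~\cite{Rains} implies that an $m$-uniform qubit state has $m\le2\lfloor N/6\rfloor+2$. For $k=0$ and $1/6<\lambda<\lambda_*$, the optimal cost therefore tends to $1/4$ while remaining strictly above it for all large $N$.

\subsection{Stabilizer protocols}

A \emph{stabilizer protocol} uses only stabilizer inputs, instantaneous Clifford gates and Pauli measurements, with classical randomness and feed-forward.

\begin{theorem}\label{thm:stab}
For $\mathcal S_w$ with $w\ge2$, every stabilizer protocol with locally unbiased estimators and any number of ancillas has
\[
\max_a\beta_{a,t}\ge\frac{3w}{2(3w+2)}\qquad\text{for every }t.
\]
If $w/N\to\lambda>0$, its mean cost is at least $\beta_\star(\min(\lambda,3/4))-o(1)$.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:region}, it suffices to consider a kick. Condition on the earlier outcomes, and refine the final measurement by measuring all qubits. The probe $\psi$ is then a stabilizer state, and each effect is proportional to the projector on a stabilizer state $\phi$. For an outcome of positive probability, put $\mathcal W(P)=\braket{\phi|P|\psi}/\braket{\phi|\psi}$. The score for $P_a$ is $2\im\mathcal W(P_a)$.

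If $\mathcal W(P)\ne0$, then $P$ commutes with every common stabilizer of $\phi$ and $\psi$. By symplectic duality, $P=\eta gg'$, where $g$ stabilizes $\phi$, $g'$ stabilizes $\psi$, and $\eta\in\{\pm1,\pm i\}$. Conversely, any such product has $\mathcal W(P)=\eta$. The sensor strings with $\mathcal W\ne0$ thus form a group modulo phases, and $\mathcal W(PP')=\pm\mathcal W(P)\mathcal W(P')$ on it. If $P''$ is the Hermitian string proportional to $PP'$, then
\[
\mathcal W(P'')^2=\chi(P,P')\,\mathcal W(P)^2\,\mathcal W(P')^2,
\qquad
(-1)^{|P''|}=\chi(P,P')\,(-1)^{|P|+|P'|}.
\]
So $(-1)^{|P|}\mathcal W(P)^2$ is a character of this group. It extends to $\chi(P,Q)$ for some sensor string $Q$. For every $P$, including those with $\mathcal W(P)=0$, we obtain
\begin{equation}\label{eq:stab}
4\big[\im\mathcal W(P)\big]^2\le2-2(-1)^{|P|}\chi(P,Q).
\end{equation}

The mean of $\chi(P,Q)$ over strings of weight $j$ is $\E(-1/3)^I$, where $I$ counts the sites that a random $j$-element set shares with the support of $Q$. Deleting a random element of the set lowers $I$ by one with probability $I/j$. The means for weights $j$ and $j-1$ therefore differ by at most $\E[4I\,3^{-I}]/j\le4/(3j)$. Averaging Eq.~\eqref{eq:stab} over each of the two weights and over outcomes gives
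\[
\frac1{\beta^{(j)}}+\frac1{\beta^{(j-1)}}\le4+\frac8{3j}\qquad(2\le j\le w).
\]
Taking $j=w$ proves the first claim. This inequality also supplies Eq.~\eqref{eq:pair} with no condition on $k$, and the second claim follows as in Theorem~\ref{thm:threshold}.
\end{proof}

\end{document}
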